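# A short proof of global convergence for the spectral FMSD conjugate gradient method on a bounded level set

Claude

*Autonomous unpublished manuscript*

Novkaniza, Malik, Sulaiman and Aldila proved that their spectral conjugate gradient method, called FMSD, satisfies $\liminf_k\|\nabla f(\mathbf r_k)\|=0$ under the weak Wolfe line search, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a short, self-contained proof. Once the search directions are scaled to have slope $-1$, each is an orthogonal projection of a shrunken copy of the previous one. The result then follows from the Pythagorean theorem and one chain of inequalities. The same observation gives a second short proof, which uses neither a step size bound nor the Zoutendijk condition. It shows that a continuously differentiable objective on $\mathbb R^n$ with a bounded initial level set is enough.

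**Mathematics subject classification:** 65K10, 90C52, 90C26.

**KEYWORDS:** unconstrained optimization, spectral conjugate gradient method, weak Wolfe line search, orthogonal projection, global convergence

## 1. Introduction

Conjugate gradient (CG) methods are popular for large problems because they store only a few vectors. For nonconvex objectives, Dai and Yuan [1] found a CG parameter that gives global convergence under the weak Wolfe line search. Jian et al. [2] proposed a related spectral method, named JYJLL. Novkaniza et al. [3] combined it with a denominator of Zheng and Shi [4] to obtain the FMSD method.

The simplest earlier convergence argument that we know for such methods is that of Dai and Yuan. It squares the recursion for the directions, completes a square, and contradicts the Zoutendijk condition [5], which is itself derived from a Lipschitz bound on the gradient. This route is followed in [3] and, on manifolds, by Sato [6]. Li et al. [7] avoid the Lipschitz assumption for a different CG method, whose parameter is truncated to enforce an angle condition.

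The problem under study is

$$\min_{\mathbf r\in\mathbb R^n} f(\mathbf r),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. Write $\mathbf h=\nabla f$, $\mathbf h_k=\mathbf h(\mathbf r_k)$ and $\mathbf q_k=\mathbf h_{k+1}-\mathbf h_k$, and let $\|\cdot\|$ be the Euclidean norm. A spectral CG method takes steps

$$\mathbf r_{k+1}=\mathbf r_k+\alpha_k\mathbf z_k,\qquad k\ge1,\tag{2}$$

along the directions

$$\mathbf z_1=-\mathbf h_1,\qquad \mathbf z_k=-\theta_k\mathbf h_k+\beta_k\mathbf z_{k-1}\quad(k\ge2).\tag{3}$$

For fixed $0<\delta<\sigma<1$, the weak Wolfe line search [8] accepts any $\alpha_k>0$ with

$$f(\mathbf r_{k+1})\le f(\mathbf r_k)+\delta\alpha_k\mathbf h_k^T\mathbf z_k,\tag{4}$$

$$\mathbf h_{k+1}^T\mathbf z_k\ge\sigma\mathbf h_k^T\mathbf z_k.\tag{5}$$

Strong Wolfe steps are a special case. Global convergence means that

$$\liminf_{k\to\infty}\|\mathbf h_k\|=0.\tag{6}$$

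The main theorem of [3], Theorem 2.6 there, establishes (6) for FMSD when the initial level set is bounded and $\mathbf h$ is Lipschitz continuous near it. Our approach is to work with the scaled vectors $\mathbf z_k/(-\mathbf h_k^T\mathbf z_k)$, for which (3) becomes a projection.

Section 2 recalls the method and contains the whole proof of that theorem. Section 3 gives the second proof, which needs no Lipschitz condition. Section 4 compares both with earlier arguments, and Section 5 concludes.

## 2. Method, algorithm and convergence analysis

Fix $\mu>0$. For $k\ge2$, the FMSD parameters of [3] are

$$\theta_k=1+\frac{|\mathbf h_k^T\mathbf z_{k-1}|}{-\mathbf h_{k-1}^T\mathbf z_{k-1}},\tag{7}$$

$$\beta_k=\frac{\|\mathbf h_k\|^2-(\mathbf h_k^T\mathbf z_{k-1})^2/\|\mathbf z_{k-1}\|^2}{\max\{\mu\|\mathbf z_{k-1}\|\|\mathbf q_{k-1}\|,\ \mathbf z_{k-1}^T\mathbf q_{k-1}\}}.\tag{8}$$

> **Step 1:** Choose $\mathbf r_1\in\mathbb R^n$ and put $k=1$.
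>
> **Step 2:** Stop if $\mathbf h_k=\mathbf 0$. Otherwise form $\mathbf z_k$ from (3), (7) and (8).
>
> **Step 3:** Take a step (2) that satisfies (4) and (5).
>
> **Step 4:** Increase $k$ by one and return to Step 2.

**Algorithm 1.** The FMSD method with weak Wolfe steps.

A weak Wolfe step exists along every descent direction of a continuously differentiable function that is bounded below [9, Lemma 3.1]. Our proofs apply to any choice of such steps. A run that stops has reached a stationary point, so we consider infinite runs, in which every $\mathbf h_k\ne\mathbf 0$. If a positive stopping tolerance is used, as in [3], then (6) says that it is met after finitely many steps.

One lemma contains all that we need to know about the directions.

**Lemma 2.1.** *In Algorithm 1, every $\mathbf z_k$ is well defined and $a_k:=-\mathbf h_k^T\mathbf z_k>0$. Put $\mathbf w_k=\mathbf z_k/a_k$ and $\mathbf w_0=\mathbf 0$. For each $k\ge1$ there are $\lambda_k\in[0,1]$ and $\gamma_k>0$ such that*

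$$\mathbf h_k^T\mathbf w_k=-1,\qquad \mathbf w_k=\lambda_k\mathbf w_{k-1}-\gamma_k\mathbf h_k.\tag{9}$$

*In particular, $\mathbf w_k$ is the orthogonal projection of $\lambda_k\mathbf w_{k-1}$ onto the hyperplane $\{\mathbf w:\mathbf h_k^T\mathbf w=-1\}$.*

*Proof:* For $k=1$ we have $a_1=\|\mathbf h_1\|^2>0$, and we take $\lambda_1=0$ and $\gamma_1=1/a_1$.

Let $k\ge2$ and assume $a_{k-1}>0$. Then $\mathbf z_{k-1}\neq\mathbf 0$ and $\theta_k\ge1$. The numerator in (8) lies in $[0,\|\mathbf h_k\|^2]$ by the Cauchy–Schwarz inequality. The denominator is at least $\mathbf z_{k-1}^T\mathbf q_{k-1}$, which is at least $(1-\sigma)a_{k-1}>0$ by (5). Hence

$$\theta_k>0,\qquad\beta_k\ge0,\qquad \beta_k\mathbf z_{k-1}^T\mathbf q_{k-1}\le\theta_k\|\mathbf h_k\|^2.\tag{10}$$

Taking the inner product of (3) with $-\mathbf h_k$ gives

$$a_k=\big(\theta_k\|\mathbf h_k\|^2-\beta_k\mathbf z_{k-1}^T\mathbf q_{k-1}\big)+\beta_ka_{k-1}.$$

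Both terms are nonnegative. The first is positive if $\beta_k=0$, and the second is positive otherwise. So $a_k>0$ and $a_k\ge\beta_ka_{k-1}$. Dividing (3) by $a_k$ yields (9) with $\lambda_k=\beta_ka_{k-1}/a_k$ and $\gamma_k=\theta_k/a_k$. ∎

The hypotheses on $f$ are those of [3].

**Assumption 2.2.** *(A1) The set $\mathcal B=\{\mathbf r:f(\mathbf r)\le f(\mathbf r_1)\}$ is bounded. (A2) The gradient $\mathbf h$ has a Lipschitz constant $L>0$ on a neighborhood of $\mathcal B$.*

With $t_k=\alpha_ka_k>0$, formulas (2), (4) and (5) read

$$\mathbf r_{k+1}-\mathbf r_k=t_k\mathbf w_k,\qquad \delta t_k\le f(\mathbf r_k)-f(\mathbf r_{k+1}),\qquad \mathbf q_k^T\mathbf w_k\ge1-\sigma.\tag{11}$$

The iterates therefore stay in $\mathcal B$. Under (A1) this set is compact, so $f$ is bounded below on it, and the middle inequality telescopes to

$$\sum_{k\ge1}t_k<\infty.\tag{12}$$

**Theorem 2.3** (Novkaniza et al. [3, Theorem 2.6]). *Under Assumption 2.2, every infinite run of Algorithm 1 satisfies $\liminf_{k\to\infty}\|\mathbf h_k\|=0$.*

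*Proof:* Otherwise there is $\varepsilon>0$ with $\|\mathbf h_k\|\ge\varepsilon$ for all $k$. By (9), the component of $\mathbf w_k$ along $\mathbf h_k$ has length $1/\|\mathbf h_k\|$, and its component orthogonal to $\mathbf h_k$ equals that of $\lambda_k\mathbf w_{k-1}$. The Pythagorean theorem gives $\|\mathbf w_k\|^2\le\varepsilon^{-2}+\|\mathbf w_{k-1}\|^2$, so $\|\mathbf w_k\|^2\le k/\varepsilon^2$. By (11) and (A2),

$$1-\sigma\le\mathbf q_k^T\mathbf w_k\le Lt_k\|\mathbf w_k\|^2\le Lkt_k/\varepsilon^2.\tag{13}$$

Thus $t_k$ is at least a fixed positive multiple of $1/k$, contradicting (12). ∎

## 3. Convergence analysis without the Lipschitz condition

The projection in Lemma 2.1 gives more than a bound of order $\sqrt k$. If the gradients stay away from zero, the vectors $\mathbf w_k$ are in fact bounded, and continuity of $\mathbf h$ is then enough for a contradiction. The proof below uses (9), (11) and (12), but not Theorem 2.3.

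**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable and satisfy (A1). Then every infinite run of Algorithm 1 satisfies $\liminf_{k\to\infty}\|\mathbf h_k\|=0$.*

*Proof:* Suppose that $\|\mathbf h_k\|\ge\varepsilon>0$ for all $k$. Choose a Lipschitz map $\mathbf p:\mathcal B\to\mathbb R^n$ with $\|\mathbf p-\mathbf h\|\le\varepsilon/2$ on $\mathcal B$. Under (A2) one can take $\mathbf p=\mathbf h$. In general, the Weierstrass approximation theorem on the compact set $\mathcal B$ supplies a polynomial $\mathbf p$.

We have $\mathbf h_k^T\mathbf p(\mathbf r_k)\ge\|\mathbf h_k\|(\|\mathbf h_k\|-\varepsilon/2)\ge\varepsilon^2/2$. So the vectors $\mathbf v_k=-2\mathbf p(\mathbf r_k)/\varepsilon^2$ satisfy, for some constants $M$ and $K$,

$$\mathbf h_k^T\mathbf v_k\le-1,\qquad\|\mathbf v_k\|\le M,\qquad\|\mathbf v_{k+1}-\mathbf v_k\|\le Kt_k\|\mathbf w_k\|.\tag{14}$$

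Put $\rho_k=\max\{M,\|\mathbf w_k-\mathbf v_k\|\}$. The closed ball with center $\mathbf v_k$ and radius $\rho_k$ contains $\mathbf 0$ and $\mathbf w_k$, and hence the segment between them. Therefore

$$\|\mathbf w_k\|\le2\rho_k,\qquad\|\lambda_{k+1}\mathbf w_k-\mathbf v_k\|\le\rho_k.\tag{15}$$

By (9),

$$\lambda_{k+1}\mathbf w_k-\mathbf v_{k+1}=(\mathbf w_{k+1}-\mathbf v_{k+1})+\gamma_{k+1}\mathbf h_{k+1}.$$

The two vectors on the right have inner product $\gamma_{k+1}(-1-\mathbf h_{k+1}^T\mathbf v_{k+1})\ge0$. Together with (14) and (15), this gives

$$\|\mathbf w_{k+1}-\mathbf v_{k+1}\|\le\|\lambda_{k+1}\mathbf w_k-\mathbf v_{k+1}\|\le\rho_k+2Kt_k\rho_k.$$

Since also $M\le\rho_k$, we obtain $\rho_{k+1}\le(1+2Kt_k)\rho_k$. Hence $\rho_k\le\rho_1\exp(2K\sum_{j\ge1} t_j)$, and $\{\mathbf w_k\}$ is bounded by (12) and (15).

It follows that $\mathbf r_{k+1}-\mathbf r_k=t_k\mathbf w_k\to\mathbf 0$. Uniform continuity of $\mathbf h$ on $\mathcal B$ gives $\mathbf q_k\to\mathbf 0$. So $\mathbf q_k^T\mathbf w_k\to0$, contradicting (11). ∎

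**Remark 3.2.** Formulas (7) and (8) were used only to obtain (10). Both theorems therefore hold, under their respective hypotheses on $f$, for every method (2)–(5) whose parameters satisfy (10). Two examples are:

- the Dai–Yuan method, where $\theta_k=1$ and $\beta_k=\|\mathbf h_k\|^2/\mathbf z_{k-1}^T\mathbf q_{k-1}$;
- the JYJLL method, where the denominator in (8) is replaced by $\max\{\|\mathbf h_{k-1}\|^2,\mathbf z_{k-1}^T\mathbf q_{k-1}\}$.

## 4. Comparison with earlier proofs

Table 1 compares the arguments. In its last three rows, the proof in [3] follows that of Dai and Yuan [1].

**TABLE 1** Ingredients of the proofs.

| Ingredient | Proof in [3] | Theorem 2.3 | Theorem 3.1 |
|---|---|---|---|
| Descent and bound on $\beta_k$ | Two cases, each with an angle substitution | One identity | The same identity |
| Size of the directions | Square the recursion, divide, complete a square | Pythagorean theorem | Distance to a moving point |
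| Contradiction | Step size bound, Zoutendijk condition, harmonic series | Line (13) and the harmonic series | Uniform continuity |
| Lipschitz gradient | Required | Required | Not required |

The proof of Theorem 2.3 is the shorter of the two. It keeps the outline of Dai and Yuan: the comparison of $\beta_k$ with $a_k/a_{k-1}$ and the linear bound on $\|\mathbf z_k\|^2/a_k^2$ are theirs, and (13) contains the usual step size estimate behind the Zoutendijk condition. The simplification is that their central inequality can be read off from (9) without computation, whatever the spectral parameter, and that the Zoutendijk series need not be formed. A right triangle also appears in Powell's analysis [10] of the Fletcher–Reeves method with exact line searches. There the right angle comes from $\mathbf h_k^T\mathbf z_{k-1}=0$, which (9) does not require.

The proof of Theorem 3.1 leaves the Dai–Yuan outline after the descent lemma. Its individual tools are known:

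- Projection onto a half-space does not increase the distance to any point of it. This fact underlies the relaxation method for linear inequalities [11].
- Replacing a continuous gradient by a Lipschitz vector field is the pseudo-gradient device of Palais [12].
- Lucambio Pérez and Prudente [13, Theorem 4.3] control CG directions in vector optimization by a product that converges because the total decrease of the objective is finite. They assume a Lipschitz Jacobian, obtain linear growth of the squared scaled directions, and then apply the Zoutendijk condition.
- The final use of continuity is the standard way to treat directions that satisfy an angle condition; compare [7, 8].

We know of no earlier use of the projection (9) for this purpose, nor of an earlier statement of Theorem 3.1.

## 5. Conclusions

Scaling the FMSD directions to slope $-1$ turns their recursion into an orthogonal projection. This reduces the convergence theorem of [3], with its original hypotheses and for all $\mu>0$ and $0<\delta<\sigma<1$, to one lemma and a few further lines. For a continuously differentiable objective with a bounded initial level set, the same projection shows that the FMSD, JYJLL and Dai–Yuan methods with weak Wolfe steps satisfy (6) without a Lipschitz assumption.
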